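# FIXED POINTS OF COMPACT-VALUED ⋆-NONEXPANSIVE MAPPINGS IN REFLEXIVE AND RADON–NIKODÝM SPACES

Claude

*Autonomous unpublished manuscript*

In this paper we prove that a compact-valued ⋆-nonexpansive self-mapping of a nonempty weakly compact convex set has a fixed point whenever the Banach space has the Radon–Nikodým property or, more generally, is strongly regular. This covers the bounded closed convex subsets of every reflexive space. If the space has an equivalent asymptotically uniformly smooth norm, for instance if it is superreflexive, the same conclusion holds for proximinal values. The first result extends the single-valued theorem of OpenAI (2026), which is not used in the proofs.

**Keywords:** Fixed point, ⋆-Nonexpansive set-valued mapping, Best approximation operator, Reflexive space, Radon–Nikodým property.

**MSC2020:** 47H10, 47H09, 47H04, 46B22

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $T$ be a set-valued self-mapping of $C$ with proximinal values. Its best approximation operator is

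$$P_T(x)=\{y\in Tx:\ \|x-y\|=\operatorname{dist}(x,Tx)\},\qquad (x\in C).$$

Husain and Latif [1] called $T$ *⋆-nonexpansive* if, for all $x,x'\in C$ and $y\in P_T(x)$, some $y'\in P_T(x')$ satisfies $\|y-y'\|\le\|x-x'\|$. These mappings are well suited to iteration, since any nearest point may be selected at each step. Eslamian and Nourouzi [2] used this to solve a variational inequality over the common fixed points of finitely many compact-valued ⋆-nonexpansive mappings in a Hilbert space. They assume that a fixed point exists. We ask in which spaces a ⋆-nonexpansive mapping must have one.

Existence was proved by Xu [3] under a convexity assumption on the norm, and by López Acedo and Xu [4] under Opial's condition. Related theorems on stationary points, under normal structure and other geometric conditions, appear in [5, 6]. Such conditions can be destroyed by an equivalent renorming. For single-valued nonexpansive mappings, a recent preprint of OpenAI [7] shows that reflexivity alone suffices. That theorem does not apply directly to ⋆-nonexpansive mappings. They need not have a continuous selection (Example 1), and their fixed point sets need not be fixed point sets of single-valued nonexpansive mappings (Example 2).

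In this paper we show that a ⋆-nonexpansive self-mapping of a weakly compact convex set has a fixed point in each of the following cases:

(a) the values are compact and $X$ is strongly regular, for example reflexive or a separable dual (Theorem 2.1);

(b) the values are proximinal and $X$ has an equivalent asymptotically uniformly smooth norm, for example $X$ is superreflexive or isomorphic to $c_0$ (Theorem 2.2).

Both hypotheses on $X$ are invariant under renorming. Some hypothesis is necessary, by Alspach's example in $L^1$ [8].

We use the minimal invariant sets of Goebel [9] and Karlovitz [10], and ultrapowers as introduced into the subject by Maurey [11]. The proof of Theorem 2.1 changes the terms of a convex combination one at a time and tests the normalized increments against functionals. To our knowledge such a device also underlies [7], and we claim no priority for it or for the single-valued cases. The set-valued difficulty is that one cannot prescribe which value is reached when a selection is continued along a path; Lemmas 8 and 9 deal with this. The proof of Theorem 2.2 iterates an argument of García-Falset [12] at many scales.

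We now fix the notation. The closed unit ball of a normed space is denoted by $B$, and $\mathcal U$ is a free ultrafilter on $\mathbb N$. We write $CB(C)$, $K(C)$ and $P(C)$ for the nonempty subsets of $C$ which are closed and bounded, compact, and proximinal and bounded, respectively. The Hausdorff metric is $\mathfrak h$, and $F(T)=\{x:x\in Tx\}$. For $S:C\to CB(C)$ put

$$D(x)=\sup_{y\in Sx}\|x-y\|=\mathfrak h(\{x\},Sx).$$

**Definition 1.1.** A mapping $S:C\to CB(C)$ is called

(i) *nonexpansive* if $\mathfrak h(Sx,Sx')\le\|x-x'\|$ for all $x,x'\in C$;

(ii) *admissible* if it is nonexpansive and $\operatorname{dist}(x_n,Sx_n)\to0$ implies $D(x_n)\to0$.

If $T$ is ⋆-nonexpansive, then $P_T$ is nonexpansive. Whenever $P_T$ is nonexpansive it is admissible, because all points of $P_T(x)$ are equally far from $x$. For nonexpansive $S$, the triangle inequality for $\mathfrak h$ gives

$$\|y-q\|\le\|x-q\|+D(q),\qquad (x,q\in C,\ y\in Sx).\tag{1.1}$$

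**Definition 1.2.** (i) A *slice* of a set is a nonempty intersection of it with an open half-space. The space $X$ is *strongly regular* [13] if every nonempty bounded closed convex subset has convex combinations of slices of arbitrarily small diameter.

(ii) A norm $|\cdot|$ is *asymptotically uniformly smooth* [14] if $\overline\rho(t)/t\to0$ as $t\downarrow0$, where

$$\overline\rho(t)=\sup_{|x|=1}\ \inf_{Z}\ \sup_{z\in Z,\ |z|\le t}|x+z|-1$$

and $Z$ runs over the closed subspaces of finite codimension.

**Lemma 1.** ([13–16]) *Reflexive spaces and separable duals have the Radon–Nikodým property, and spaces with this property are strongly regular. Superreflexive spaces and $c_0$ have equivalent asymptotically uniformly smooth norms.*

**Lemma 2.** ([17, 18]) *Let $0<a<1$, and let $G:C\to CB(C)$ satisfy $\mathfrak h(Gx,Gx')\le(1-a)\|x-x'\|$. If $\operatorname{dist}(z,Gz)<at$, then $G$ has a fixed point $z'$ with $\|z-z'\|<t$.*

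The next two results are needed only in Example 2.

**Lemma 3.** ([19]) *Let $C$ be weakly compact and let $g:C\to C$ be nonexpansive. If $g$ has a fixed point in every nonempty closed convex $g$-invariant subset of $C$, then $F(g)$ is a nonexpansive retract of $C$.*

**Lemma 4.** ([20]) *A reflexive subspace which is a Lipschitz retract of $X$ is linearly complemented in $X$.*

## 2. Existence of fixed points

In Lemmas 5–9, $C$ is weakly compact and $S:C\to CB(C)$ is admissible. For $0<a<1$ and $x\in C$, put

$$R_a(x)=\{z\in C:\ z\in ax+(1-a)Sz\}.$$

**Lemma 5.** *The sets $R_a(x)$ are nonempty and closed. They are compact if $S$ has compact values. Moreover, for $z\in R_a(x)$:*

(i) *if $\|x-x'\|<t$, then some $z'\in R_a(x')$ satisfies $\|z-z'\|<t$;*

(ii) *$\|z-q\|\le\|x-q\|+D(q)/a$ for every $q\in C$;*

(iii) *$D(z)\le\omega(a)$, where $\omega(a)$ is independent of $x,z$ and tends to $0$ as $a\downarrow0$.*

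*Proof.* Closedness follows from the continuity of $S$. Nonemptiness and (i) follow from Lemma 2, applied to $G=ax'+(1-a)S$.

Write $z=ax+(1-a)y$ with $y\in Sz$. By (1.1),

$$\|z-q\|\le a\|x-q\|+(1-a)\big(\|z-q\|+D(q)\big),$$

which gives (ii). Since $\operatorname{dist}(z,Sz)\le a\operatorname{diam}C$, admissibility gives (iii).

Now let the values be compact. Suppose that $R_a(x)$ is covered by finitely many closed balls of radius $t$ with centres $c_j\in C$. Then $R_a(x)$ lies within distance $(1-a)t$ of the compact set $\bigcup_j(ax+(1-a)Sc_j)\subset C$. Hence it has a cover of the same kind with radius $(1-a/2)t$. Repeating this shows that it is totally bounded. □

By Zorn's lemma, $C$ contains a minimal nonempty closed convex set which is *invariant*, meaning that it contains $Sx$ whenever it contains $x$. If this set is a singleton $\{q\}$, then $Sq=\{q\}$. Otherwise we restrict $S$ to it, translate and rescale, and arrive at the following situation:

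$$C\text{ is a minimal invariant set},\qquad 0\in C,\qquad \operatorname{diam}C=1.\tag{2.1}$$

We shall prove both theorems by excluding (2.1). Under (2.1), $D>0$ on $C$ by minimality, while $\inf_C D=0$ by Lemma 5(iii).

The following version of the Goebel–Karlovitz lemma has an unspecified constant in place of the diameter; compare [5, 6].

**Lemma 6.** *Assume* (2.1). *There is $r\in[1/2,1]$ such that $\|q-x\|\to r$ as $D(q)\to0$, uniformly for $x$ in compact subsets of $C$.*

*Proof.* Let $D(q_n)\to0$, and let $\varphi(x)$ be the limit of $\|q_n-x\|$ along any free ultrafilter. The sublevel sets of $\varphi$ are closed and convex, and they are invariant by (1.1). Thus $\varphi$ is a constant $r$ on $C$. The weak limit $u$ of $\{q_n\}$ along this ultrafilter satisfies $\|u-x\|\le r$ for all $x\in C$.

Suppose that another sequence $\{q_n'\}$ and another ultrafilter give the constant $r'$. Then $r'=\lim\|q_n'-u\|\le r$, and by symmetry $r'=r$. This proves pointwise convergence. It is uniform on compact sets because the functions $\|q-\cdot\|$ are $1$-Lipschitz. Finally, $r\le\operatorname{diam}C\le2r$. □

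**Lemma 7.** *Assume* (2.1), *and let $S$ have compact values. There are functionals $f_q\in X^*$, $q\in C$, of norm at most one such that, as $D(q)\to0$,*

$$f_q(q)\to r\qquad\text{and}\qquad f_q(x)\to0\quad(x\in\overline{\operatorname{span}}\,C).$$

*Proof.* Put $C_1=\{0\}$ and $C_{j+1}=\overline{\operatorname{co}}(C_j\cup S(C_j))$. These sets are compact and convex. The closure of their union is invariant, so it equals $C$.

By Lemma 6, choose a strictly decreasing sequence $\delta_j\to0$ such that $\big|\|q-x\|-r\big|\le1/j$ whenever $D(q)\le\delta_j$ and $x\in C_j$. If $\delta_{j+1}<D(q)\le\delta_j$, the Hahn–Banach theorem provides $f_q$ with $\|f_q\|\le1$ and

$$\inf_{x\in C_j}f_q(q-x)=\operatorname{dist}(q,C_j).$$

Then $|f_q(q-x)-r|\le1/j$ on $C_j$. Since $0\in C_j$, we get $|f_q(q)-r|\le1/j$ and $|f_q|\le2/j$ on $C_j$. Put $f_q=0$ when $D(q)>\delta_1$. The assertion follows by density. □

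Until the end of Lemma 9 we keep the hypotheses of Lemma 7 and assume that $X=\overline{\operatorname{span}}\,C$. Let $\widetilde C$ be the convex set of all sequences in $C$, with the pseudometric

$$\|\xi-\eta\|=\lim_{\mathcal U}\|\xi_n-\eta_n\|.$$

Points of $C$ are regarded as constant sequences. Fix $p=(p_n)\in\widetilde C$ with $D(p_n)\to0$. Lemma 6 gives $\|p-x\|=r$ for all $x\in C$, and consequently

$$\limsup_{D(q)\to0}\|\eta-q\|\le r,\qquad(\eta\in\operatorname{co}(C\cup\{p\})).\tag{2.2}$$

Products $X^m$ carry the maximum norm. Recall that the sum of a weakly compact set and a weakly closed set is weakly closed.

We call $\Phi$ a *test mapping* if, for some $m\ge1$, it assigns to each $\xi\in\widetilde C$ a nonempty weakly closed subset $\Phi\xi$ of one fixed weakly compact subset of $X^m$, and the following two conditions hold:

(T1) $\Phi\xi\subset\Phi\eta+\|\xi-\eta\|B$ for all $\xi,\eta\in\widetilde C$;

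(T2) for each $\varepsilon>0$ there is $\delta>0$ such that

$$f_q(w_i)\ge r-\|\xi-q\|-\varepsilon$$

whenever $q\in C$, $D(q)\le\delta$, $\xi\in\widetilde C$, $w\in\Phi\xi$ and $1\le i\le m$.

**Lemma 8.** *Test mappings exist, and a finite Cartesian product of test mappings is a test mapping. If $\Phi$ is a test mapping, then:*

(i) *for $0<\lambda\le1$ and $\eta\in\operatorname{co}(C\cup\{p\})$, the mapping $\Psi\xi=\lambda^{-1}\Phi(\lambda\xi+(1-\lambda)\eta)$ is a test mapping;*

(ii) *for $0<a<1$ there is a test mapping $\Psi$ such that*

$$\Psi p=\Phi p,\qquad \Psi x=\bigcup_{q\in R_a(x)}\Phi q\quad(x\in C).$$

*Proof.* The mapping which sends $\xi$ to its weak limit along $\mathcal U$ is a test mapping. Indeed, (T1) follows from the weak lower semicontinuity of the norm, and (T2) from $f_q(\xi_n)\ge f_q(q)-\|\xi_n-q\|$. The statement about products is immediate.

(i) Condition (T1) is clear. For $w\in\Psi\xi$, condition (T2) for $\Phi$ and (2.2) give

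$$\lambda f_q(w_i)\ge r-\lambda\|\xi-q\|-(1-\lambda)\|\eta-q\|-o(1)\ge\lambda(r-\|\xi-q\|)-o(1)$$

as $D(q)\to0$, uniformly in $\xi$ and $w$. Divide by $\lambda$.

(ii) Put $\widetilde R\xi=\prod_nR_a(\xi_n)\subset\widetilde C$, and let $\Psi\xi$ be the weak closure of $\bigcup_{\zeta\in\widetilde R\xi}\Phi\zeta$.

Let $\zeta\in\widetilde R\xi$ and $\eta\in\widetilde C$. Lemma 5(i), with $t=\|\xi_n-\eta_n\|+1/n$, yields $\zeta'\in\widetilde R\eta$ with $\|\zeta-\zeta'\|\le\|\xi-\eta\|$. Hence $\Phi\zeta$ lies in the weakly closed set $\Psi\eta+\|\xi-\eta\|B$. This proves (T1).

By Lemma 5(ii), $\|\zeta-q\|\le\|\xi-q\|+D(q)/a$. The inequality in (T2) is preserved under weak closure, so $\Psi$ satisfies (T2).

Lemma 5(ii), with $x=q=p_n$, shows that every element of $\widetilde Rp$ is at distance zero from $p$. Thus $\Psi p=\Phi p$.

Finally, let $x\in C$. As $R_a(x)$ is compact, every element of $\widetilde Rx$ is at distance zero from a point of $R_a(x)$. So $\Psi x$ is the weak closure of $\bigcup_{q\in R_a(x)}\Phi q$. This union is already weakly closed. Indeed, suppose that a net $w_\alpha\in\Phi q_\alpha$, with $q_\alpha\in R_a(x)$, converges weakly to $w$. Along a subnet, $q_\alpha\to q\in R_a(x)$ in norm. Then $\operatorname{dist}(w_\alpha,\Phi q)\to0$ by (T1), and hence $w\in\Phi q$. □

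For a closed convex set $M\subset rB$ in $X$, define

$$Y(M)=\{x\in C:\ \Phi p\subset\Phi x-M^m\ \text{ for every } m \text{ and every test mapping }\Phi\text{ into }X^m\}.$$

Thus $x\in Y(M)$ means that from any point of $\Phi p$ one can reach $\Phi x$ by an increment whose components lie in $M$. The set $Y(M)$ increases with $M$. We have $Y(rB)=C$ by (T1), and $Y(\emptyset)=\emptyset$ because test mappings exist.

**Lemma 9.** *Let $M\subset rB$ be closed and convex.*

(i) *Let $\Phi$ be a test mapping, $0<\lambda\le1$, $\eta\in\operatorname{co}(C\cup\{p\})$ and $w\in\Phi(\lambda p+(1-\lambda)\eta)$. For every $q\in Y(M)$ there is $v\in M^m$ with*

$$w+\lambda v\in\Phi(\lambda q+(1-\lambda)\eta).$$

*There is $\delta>0$, depending only on $\Phi,\lambda,\eta,w$, such that $D(q)\le\delta$ implies $f_q(v_i)\ge r/2$ for all $i$.*

(ii) *$Y(M)$ is closed and convex.*

(iii) *If $Y(M)\ne\emptyset$, then $\inf\{D(q):q\in Y(M)\}=0$.*

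*Proof.* (i) Let $\Psi$ be as in Lemma 8(i). Since $\lambda^{-1}w\in\Psi p$, there is $v\in M^m$ with $\lambda^{-1}w+v\in\Psi q$. Condition (T2) for $\Psi$, at $\xi=q$, gives

$$f_q(v_i)\ge r-\lambda^{-1}f_q(w_i)-o(1).$$

By Lemma 7, the right side tends to $r$ as $D(q)\to0$.

(ii) For a test mapping $\Phi$ and $w\in\Phi p$, put

$$A(\Phi,w)=\{x\in C:\ w\in\Phi x-M^m\}.$$

This set is closed, by (T1) and the closedness of $\Phi x-M^m$. The intersection of all these sets is $Y(M)$.

Let $x,x'\in Y(M)$, $0<\lambda<1$ and $w\in\Phi p$. Apply (i) first with weight $\lambda$, $\eta=p$ and $q=x$, and then with weight $1-\lambda$, $\eta=x$ and $q=x'$. We obtain $v,v'\in M^m$ with

$$w+\lambda v+(1-\lambda)v'\in\Phi(\lambda x+(1-\lambda)x').$$

Since $M$ is convex, so is $Y(M)$.

(iii) Fix $x\in Y(M)$ and $0<a<1$. Take finitely many test mappings $\Phi^j$ and points $w^j\in\Phi^jp$. Apply Lemma 8(ii) to the product of the $\Phi^j$, and use the resulting test mapping in the definition of $Y(M)$. This gives one point $q\in R_a(x)$ which belongs to every $A(\Phi^j,w^j)$.

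Therefore the closed subsets $R_a(x)\cap A(\Phi,w)$ of the compact set $R_a(x)$ have the finite intersection property. It follows that $R_a(x)\cap Y(M)\ne\emptyset$. Let $a\downarrow0$ and use Lemma 5(iii). □

Before stating the theorems, we show that selections are not available in this class.

**Example 1.** On the Euclidean unit ball of $\mathbb R^3$ define the compact-valued mapping

$$Tx=\{y:\ \|y\|=\|x\|,\ \langle x,y\rangle=0\}.$$

All points of $Tx$ are at distance $\sqrt2\|x\|$ from $x$, so $P_T=T$. Given $x,x'$, write $\mathbb R^3=\mathbb C\oplus\mathbb R$ with $x,x'\in\mathbb C$. Then

$$Tx=\{(i\alpha x,\beta|x|):\ \alpha,\beta\in\mathbb R,\ \alpha^2+\beta^2=1\}.$$

Using the same $\alpha,\beta$ for $x'$ shows that $T$ is ⋆-nonexpansive. A continuous selection would give a continuous unit tangent field on the two-dimensional sphere, so there is none.

Our main theorem is the following.

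**Theorem 2.1.** *Let $C$ be a nonempty weakly compact convex subset of a strongly regular Banach space $X$, and let $S:C\to K(C)$ be admissible. Then $Sq=\{q\}$ for some $q\in C$.*

*Proof.* Suppose not. We may assume (2.1). Since closed subspaces inherit strong regularity, we may also assume that $X=\overline{\operatorname{span}}\,C$.

**Step 1. A minimal set of increments.** Consider the closed convex sets $M\subset rB$ with $Y(M)\ne\emptyset$; the ball $rB$ is one of them. Let $\{M_\alpha\}$ be a chain of such sets. By Lemma 9(ii) and weak compactness, some $x$ belongs to every $Y(M_\alpha)$.

For a test mapping $\Phi$ and $w\in\Phi p$, the sets $\Phi x\cap(w+M_\alpha^m)$ form a chain of nonempty weakly compact sets. They have a common point, so $x\in Y(\bigcap_\alpha M_\alpha)$. By Zorn's lemma there is a minimal $M$ with $Y(M)\neq\emptyset$. In particular, $M\ne\emptyset$.

**Step 2. Removing a slice.** By Lemma 9(iii) and the Eberlein–Šmulian theorem, there are $q_k\in Y(M)$ with $D(q_k)\to0$ and $q_k\rightharpoonup u\in C$.

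Choose slices $V_1,\dots,V_l$ of $M$ having a convex combination $V$ of diameter less than $r/4$. By Lemma 7, $f_{q_k}$ tends to zero at any given point of $V$. Hence $f_{q_k}<r/2$ on $V$ for large $k$. For each such $k$ we must have $f_{q_k}<r/2$ on at least one entire slice $V_j$. After passing to a subsequence and relabelling, this slice is $V_1$ for all $k$.

Put $M'=M\setminus V_1$. This is a proper closed convex subset of $M$, and

$$v\in M\ \text{ and }\ f_{q_k}(v)\ge r/2\ \text{ for some }k\quad\Longrightarrow\quad v\in M'.\tag{2.3}$$

**Step 3. The point $u$ belongs to $Y(M')$.** Fix a test mapping $\Phi$, a point $w\in\Phi p$ and $0<\varepsilon<1$.

Let $\Lambda_j$ be the finite set of tuples $\lambda=(\lambda_1,\dots,\lambda_j)$ such that each $\lambda_i$ is a nonnegative integer multiple of $\varepsilon2^{-i}$ and $|\lambda|:=\sum_i\lambda_i\le1$. We construct $k_1<k_2<\cdots$ and, for every $\lambda\in\Lambda_j$, a point $w_\lambda$ such that

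$$w_\lambda\in\Phi\xi_\lambda,\qquad\text{where }\ \xi_\lambda=\sum_{i\le j}\lambda_iq_{k_i}+(1-|\lambda|)p,$$

and

$$w_\lambda=w\ \text{ if }|\lambda|=0,\qquad w_\lambda\in w+|\lambda|(M')^m\ \text{ if }|\lambda|>0.\tag{2.4}$$

For the empty tuple take $w$. Suppose that stage $j-1$ is complete, and let $\lambda=(\lambda',\lambda_j)\in\Lambda_j$. If $\lambda_j=0$, put $w_\lambda=w_{\lambda'}$. If $\lambda_j>0$, then $\lambda_j\le1-|\lambda'|$, so we can write

$$\xi_{\lambda'}=\lambda_jp+(1-\lambda_j)\eta,\qquad\eta\in\operatorname{co}(C\cup\{p\}).$$

Lemma 9(i) associates a number $\delta>0$ with $\Phi,\lambda_j,\eta,w_{\lambda'}$. Since $\Lambda_j$ is finite, we can choose one index $k_j$, larger than the previous ones, for which $D(q_{k_j})$ is below all these numbers. By Lemma 9(i) and (2.3), for each such $\lambda$ there is $v\in(M')^m$ with

$$w_\lambda:=w_{\lambda'}+\lambda_jv\in\Phi\xi_\lambda.$$

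The convexity of $M'$ gives (2.4), and the construction is complete.

By Mazur's theorem, some convex combination $\sum_{i\le j}\mu_iq_{k_i}$ lies within $\varepsilon$ of $u$. Round each $\mu_i$ down to a multiple $\lambda_i$ of $\varepsilon2^{-i}$. Then $\lambda\in\Lambda_j$, $|\lambda|\ge1-\varepsilon$ and $\|\xi_\lambda-u\|\le2\varepsilon$.

Write $w_\lambda=w+|\lambda|v$ with $v\in(M')^m$. Since $\|v\|\le1$, condition (T1) gives $\operatorname{dist}(w+v,\Phi u)\le3\varepsilon$. As $\varepsilon$ is arbitrary and $\Phi u-(M')^m$ is closed, this set contains $w$.

Hence $u\in Y(M')$, which contradicts the minimality of $M$. □

Compactness of the values was essential in the proof of Lemma 9(iii). A different argument dispenses with it in another class of spaces.

**Theorem 2.2.** *Let $C$ be a nonempty weakly compact convex subset of a Banach space $(X,\|\cdot\|)$ which has an equivalent asymptotically uniformly smooth norm. Let $S:C\to CB(C)$ be admissible with respect to $\|\cdot\|$. Then $Sq=\{q\}$ for some $q\in C$.*

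*Proof.* Suppose not, and assume (2.1). Put $\theta=1/24$ and $a_n=1/(n+1)$ for $n\ge1$.

**Step 1. A tree of approximate fixed points.** To each finite sequence $s$ of positive integers, of length $|s|$, we assign $z(s)\in C$ so that $z(\emptyset)=0$ and

$$z(n,s)\in R_{a_n}(\theta z(s)),\qquad\|z(s,k)-z(s)\|<2\theta^{|s|}.\tag{2.5}$$

For length one, choose any $z(k)\in R_{a_k}(0)$. Suppose that all points of length at most $|s|$ have been chosen, where $s=(n,s')$. Then $z(s)\in R_{a_n}(\theta z(s'))$ and

$$\|\theta z(s',k)-\theta z(s')\|<2\theta^{|s|}.$$

Lemma 5(i) supplies $z(s,k)\in R_{a_n}(\theta z(s',k))$ as required.

Fix $N\ge1$. Let $g$ be a function of $(n_1,\dots,n_N)$ with values in a weakly compact subset of $X$ or a bounded interval. Define

$$E_ig=\lim_{n_{i+1},\,\mathcal U}\cdots\lim_{n_N,\,\mathcal U}g,\qquad E_Ng=g,$$

where limits in $X$ are weak. These operations are linear, and $\|E_ig\|\le E_i\|g\|$.

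Put $y_i=z(n_{i+1},\dots,n_N)$ and $y=y_0$. By (2.5), $y$ lies within $3\theta^i$ of $z(n_1,\dots,n_i)$, and hence so does $E_jy$ for $j\ge i$. Therefore

$$\|E_jy-E_iy\|\le6\theta^i,\qquad(0\le i\le j\le N).\tag{2.6}$$

**Step 2. A lower estimate.** For $j<i<N$, Lemma 5(ii) gives

$$\|y_j-y_i\|\le\theta\|y_{j+1}-y_i\|+(1-\theta)\|y_i\|+D(y_i)/a_{n_{j+1}}.$$

Iterating, and using $D(y_i)\le\omega(a_{n_{i+1}})$, we obtain

$$\|y-y_i\|\le(1-\theta^i)\|y_i\|+\omega(a_{n_{i+1}})\sum_{j=1}^ia_{n_j}^{-1}.$$

For $i<N$, the point $u_i=E_iy_i\in C$ is independent of all the indices, and $E_i\|y_i\|=r$ by Lemma 6. Applying $E_i$ yields

$$\|E_iy-u_i\|\le r(1-\theta^i),\qquad(0\le i<N).$$

Put $\sigma=\sum_{i<N}\theta^{-i}$ and $u=\sigma^{-1}\sum_{i<N}\theta^{-i}u_i\in C$. By the triangle inequality,

$$\Big\|\sum_{i<N}\theta^{-i}(y-E_iy)\Big\|\ge\sigma\|y-u\|-r(\sigma-N).\tag{2.7}$$

Now let $d_{i+1}=\theta^{-i}(E_{i+1}y-E_iy)$ for $0\le i<N$. This vector depends only on $n_1,\dots,n_{i+1}$, and its weak limit in $n_{i+1}$ along $\mathcal U$ is zero. By (2.6), its norm is at most $6$, and it differs from $\theta^{-i}(y-E_iy)$ by at most $6\theta=1/4$. Since $E_0\|y-u\|=r\ge1/2$ by Lemma 6, inequality (2.7) gives

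$$E_0\|d_1+\dots+d_N\|\ge rN-N/4\ge N/4.\tag{2.8}$$

**Step 3. An upper estimate.** Take an asymptotically uniformly smooth norm with $\|\cdot\|\le|\cdot|\le c\|\cdot\|$, and put $L=6c$.

Let $|v_n|\le L$ and $v_n\to0$ weakly along $\mathcal U$. The distance from $v_n$ to any closed subspace of finite codimension tends to zero along $\mathcal U$. So, for $x\ne0$,

$$\lim_{\mathcal U}|x+v_n|\le|x|+|x|\,\overline\rho(L/|x|).$$

Choose $b>0$, independent of $N$, such that the last term is at most $1/8$ whenever $|x|\ge b$. Put $h(x)=\max\{|x|,b+L\}$. Considering $|x|\ge b$ and $|x|<b$ separately, we find

$$\lim_{\mathcal U}h(x+v_n)\le h(x)+1/8,\qquad(x\in X).$$

Applying this successively to $d_N,\dots,d_1$ gives

$$E_0\|d_1+\dots+d_N\|\le b+L+N/8.$$

For large $N$ this contradicts (2.8). □

Taking $S=P_T$ in the two theorems, and using Lemma 1, we obtain the following corollaries.

**Corollary 1.** *Let $C$ be a nonempty weakly compact convex subset of a strongly regular Banach space, for example of a space with the Radon–Nikodým property. If $T:C\to K(C)$ and $P_T$ is nonexpansive, then $F(T)\neq\emptyset$. In particular, every compact-valued ⋆-nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive space has a fixed point.*

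**Corollary 2.** *Let $C$ be a nonempty weakly compact convex subset of a Banach space having an equivalent asymptotically uniformly smooth norm. If $T:C\to P(C)$ and $P_T$ is nonexpansive, then $F(T)\ne\emptyset$. In particular, every ⋆-nonexpansive self-mapping, with proximinal values, of a nonempty bounded closed convex subset of a superreflexive space has a fixed point.*

**Remark 2.3.** Single-valued nonexpansive mappings are admissible, so Theorem 2.1 contains the theorem of [7]. We have not settled the case of noncompact values in a reflexive space with no equivalent asymptotically uniformly smooth norm. Our results concern existence; they do not assert that the iteration of [2] converges in these spaces.

### 2.1. Application

We return to minimization over the common fixed points of a finite family. Under an invariance condition, the feasibility assumed in [2] becomes a conclusion.

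**Corollary 3.** *Let $C$ be a nonempty bounded closed convex subset of a strictly convex reflexive space $X$. Let $T_i:C\to K(C)$, $i=1,\dots,m$, be ⋆-nonexpansive, and suppose that $P_{T_j}(x)\subset F(T_i)$ whenever $i<j$ and $x\in F(T_i)$. Then $\mathcal F=\bigcap_{i=1}^mF(T_i)$ is nonempty, closed and convex. Every continuous convex Gâteaux differentiable function $\Theta$ on $X$ attains its minimum over $\mathcal F$ at a point $q$ satisfying*

$$\langle\Theta'(q),x-q\rangle\ge0,\qquad(x\in\mathcal F).$$

*Proof.* Each set $F(T_i)=F(P_{T_i})$ is closed. Let $z$ lie on a segment whose endpoints are in $F(T_i)$, and let $y\in P_{T_i}(z)$. By (1.1), $y$ is no farther than $z$ from either endpoint. Strict convexity forces $y=z$. Hence $F(T_i)$ is convex, as in the Hilbert space case [2, Lemma 6].

The set $C\cap\bigcap_{i<j}F(T_i)$ is invariant under $P_{T_j}$. Applying Theorem 2.1 to these sets for $j=1,\dots,m$ in turn shows that $\mathcal F\ne\emptyset$. The minimum exists by weak compactness, and the inequality is its first-order condition. □

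Our last example shows that a ⋆-nonexpansive mapping cannot in general be replaced by a single-valued nonexpansive mapping with the same fixed points.

**Example 2.** Let $|\cdot|$ be the usual norm of $\ell_4$, let $Z$ be an uncomplemented closed subspace, and put $d(x)=\min_{z\in Z}|x-z|$. Define an equivalent norm and a mapping with bounded closed convex values by

$$\|x\|=\max\{|x|,2d(x)\}+10d(x),\qquad Tx=\{y\in Z:\ |x-y|\le2d(x)\}.$$

The two norms agree on $Z$. Every $y\in Tx$ satisfies $\|x-y\|=12d(x)$, so $P_T=T$ for the new norm.

Let $y\in Tx$ and $t=|x-x'|>0$. Then $|y-x'|\le2d(x')+3t$. Choose $z\in Z$ with $|x'-z|=d(x')$, and put

$$y'=y+\frac{3t}{d(x')+3t}(z-y).$$

By convexity $|y'-x'|\le2d(x')$, so $y'\in Tx'$. Also $|y-y'|\le9t$.

Now write $x'-x=e+v$ with $e\in Z$ and $|v|=d(x'-x)$. Since $T(x+e)=Tx+e$, the preceding estimate shows that each point of $Tx$ is within

$$|e|+9|v|\le|x'-x|+10d(x'-x)\le\|x'-x\|$$

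of a point of $Tx'$. Thus $T$ is ⋆-nonexpansive. As $T0=\{0\}$, it maps the new unit ball $C$ into itself, and its fixed point set there is $Z\cap C$.

Suppose that $Z\cap C=F(g)$ for a single-valued nonexpansive $g:C\to C$. Theorem 2.1 and Lemma 3 would give a nonexpansive retraction $Q$ of $C$ onto $Z\cap C$. The weak limit of $nQ(x/n)$ along $\mathcal U$ would then define a nonexpansive retraction of the whole space onto $Z$. This contradicts Lemma 4.
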